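# Greedy Atom Selection Over Measures: Equivalence of the Greedy-Choice Property and Constant Principal Curvatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Applied to least squares over nonnegative measures, the conditional gradient method (CGM), or equivalently the exchange method, begins by selecting the atom most correlated with the data. For rank-one matrices this atom always belongs to a solution, whereas in super-resolution it is often a spurious spike. We determine which dictionaries behave like matrices. Among closed connected analytic manifolds of unit-norm atoms, the first atom is correct for all data if and only if the manifold has constant principal curvatures, that is, if and only if it is an isoparametric submanifold or a focal manifold of one. No symmetry is assumed, and some of these dictionaries are not homogeneous.

For these dictionaries, CGM with suitable tie-breaking reaches the exact solution, and the number of iterations is at most the sum of the Betti numbers of the parameter space. For every other dictionary, the first atom is spurious on an open set of data. For a one-dimensional parameter the dichotomy extends to termination: unless the atoms form a circle, CGM runs forever on an open set of data.

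## 1. Introduction

Given $y\in\mathbb R^m$, consider the program

$$
\begin{cases}\displaystyle\min_x & \frac12\left\|\int_{\mathbb I}\Phi(t)\,x(dt)-y\right\|^2\\ \text{subject to} & \|x\|_{TV}\le 1,\quad x\in B_+(\mathbb I),\end{cases}\tag{1}
$$

where $B_+(\mathbb I)$ is the set of nonnegative Borel measures on $\mathbb I$. Complex measurements are split into real and imaginary parts. The dual of Program (1) is

$$
\begin{cases}\displaystyle\max_{\lambda,\alpha} & \langle\lambda,y\rangle-\frac12\|\lambda\|^2-\alpha\\ \text{subject to} & \langle\lambda,\Phi(t)\rangle\le\alpha\quad (t\in\mathbb I),\qquad \alpha\ge0.\end{cases}\tag{2}
$$

Throughout, $\mathbb I$ is a compact connected real-analytic manifold without boundary, of dimension $n\ge1$, and $\Phi$ is an analytic embedding into the unit sphere. We call $M=\Phi(\mathbb I)$ the *dictionary* and its points *atoms*. The part of $y$ orthogonal to all atoms plays no role, so we assume that $M$ spans $\mathbb R^m$.

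Eftekhari and Thompson [1] proved that the fully-corrective conditional gradient method (CGM) for Program (1) and the exchange method (EM) for Program (2) select the same atoms. They noted that both methods stop once the selected atoms generate the optimal face, and that in practice many selected atoms are spurious. This suggests a question about the dictionary itself: *for which $M$ is the first greedy choice always correct?*

**Contribution.** We show that this happens exactly when $M$ has constant principal curvatures. Such manifolds have been studied for decades in differential geometry, so the answer is close to an explicit list. Sufficiency follows quickly from their structure theory. Necessity is the main result, and it has to recover that structure from one step of the algorithm. We also bound the number of iterations on these dictionaries, give a local criterion for non-termination, and settle the question of termination when $n=1$.

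**Outline.** Section 2 motivates the question. Sections 3 and 4 review the algorithm and the geometry, and Section 5 states the results. Earlier work is discussed in Section 6, the ideas behind the proofs in Section 7, and open problems in Section 8. The proofs are in the appendices.

## 2. Motivation

Suppose that the atoms are the unit-norm matrices of rank one. Then Program (1) is solved by thresholding the singular values of $y$. The atom most correlated with $y$ is the leading singular pair, and it appears in the solution.

For translates of a pulse the picture is different. If $y$ is a sum of two nearby pulses, its correlation with the dictionary peaks between them, and the algorithm starts with a spike that it must later discard.

Coherence does not explain the difference, since both dictionaries contain arbitrarily close atoms. Symmetry does not explain it either, since sinusoids and rank-one matrices are both orbits of compact groups. We will see that curvature does.

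## 3. Conditional Gradient and Exchange Methods

Let $C=\operatorname{conv}(M\cup\{0\})$ and $h(\lambda)=\max_{z\in C}\langle\lambda,z\rangle$. Let $y_p$ be the projection of $y$ onto $C$. The minimizers of Program (1) are the feasible measures that represent $y_p$. The maximizer of Program (2) is $\lambda_d=y-y_p$, $\alpha_d=h(\lambda_d)$. An atom $a$ is *active* if $\langle\lambda_d,a\rangle=\alpha_d$. Every minimizer is supported on active atoms.

By [1], one recursion describes both CGM and EM. Start from $z^0=0$. At iteration $l\ge1$:

1. Set $\lambda^l=y-z^{l-1}$, and stop if $h(\lambda^l)\le\langle\lambda^l,z^{l-1}\rangle$.
2. Select a maximizer $a^l$ of $\langle\lambda^l,\cdot\rangle$ on $M$.
3. Let $z^l$ be the projection of $y$ onto $\operatorname{conv}\{0,a^1,\dots,a^l\}$.

The algorithm stops exactly when $z^{l-1}=y_p$. If $h(y)=0$, it stops at once. If $h(y)>0$, we call each maximizer of $\langle y,\cdot\rangle$ on $M$ a *greedy atom* of $y$.

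## 4. Constant Principal Curvatures

Consider a submanifold of a unit sphere. Let $T_a$ be its tangent space at $a$ and let $\nu_a=(T_a\oplus\mathbb Ra)^\perp$. Write $P_a$ and $\pi_a$ for the orthogonal projections onto $T_a$ and $\nu_a$.

For $\lambda\perp T_a$, let $H_a^\lambda:T_a\to T_a$ be minus the Hessian of $\langle\lambda,\cdot\rangle$ on the manifold at $a$. Up to sign, this is the shape operator. Note that $H_a^a=I$. Along any curve with $\lambda(s)\perp T_{a(s)}$, the Weingarten formula gives

$$P_a\lambda'=H_a^\lambda a'.\tag{3}$$

The field $\lambda(s)$ is *parallel* if $\lambda'\in T_a$, in which case $\lambda'=H_a^\lambda a'$. Parallel transport along a curve is a linear isometry between normal spaces, and it respects the spaces $\nu_a$.

**Definition (Constant principal curvatures).** $M$ has constant principal curvatures if the eigenvalues of $H_{a(s)}^{\lambda(s)}$ are constant for every parallel field along every curve.

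We use two published results about a compact connected manifold $M$ of this kind in the unit sphere.

* $M$ is a parallel manifold, possibly focal, of a compact isoparametric submanifold $\widetilde M$ of a sphere centered at $0$ [13].
* The normal spaces $W$ of $\widetilde M$, called *sections*, cover $\mathbb R^m$. Each carries a finite reflection group, and $M\cap W$ is one orbit of that group. The orthogonal projection of $M$ onto $W$ is $\operatorname{conv}(M\cap W)$. Almost every $y$ is *regular*, meaning that it lies in a section $W$ and on none of its mirrors. In that case $\langle y,\cdot\rangle$ is a $\mathbb Z_2$-perfect Morse function on $M$ with critical set $M\cap W$ [14, 15, 16].

In particular, $|M\cap W|=\beta(M)$, the sum of the $\mathbb Z_2$-Betti numbers of $M$.

After normalization, examples include round spheres, rank-one matrices, symmetric matrices with a prescribed spectrum, rotation groups, and products of these. Full irreducible isoparametric submanifolds of Euclidean codimension at least three are orbits of isotropy representations of symmetric spaces [17]. In codimension two there are also infinitely many inhomogeneous families, built from Clifford algebras [18].

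## 5. Equivalence of Greedy Choice and Constant Principal Curvatures

The main result is proved in Appendix A.

**Proposition 1 (Greedy choice).** *The following are equivalent.*

*(a) For every $y$ with $h(y)>0$, every greedy atom has positive mass in some minimizer of Program (1).*

*(b) For a dense set of $y$ in $\{h>0\}$, some greedy atom is active.*

*(c) $M$ has constant principal curvatures.*

Thus, when (c) fails, there is a nonempty open set of data for which the first selected atom lies outside the support of every minimizer.

This gives a simple test. Suppose that (c) holds, $\lambda\perp T_a$ and $H_a^\lambda=0$. Every parallel extension of $\lambda$ then has $H=0$ and hence $\lambda'=0$. It follows that $\langle\lambda,\cdot\rangle$ is constant on $M$. So the first and second derivatives of $\Phi$ at any one point span the direction space of the affine hull of $M$. In particular, (b) forces

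$$\dim\operatorname{aff}M\le n(n+3)/2.\tag{4}$$

The Fourier dictionary in the experiments of [1] has $n=1$ and affine dimension $32$, so it fails the test. Rank-one tensors of order three also fail it, because $e_2\otimes e_2\otimes e_2$ is orthogonal to the first two derivatives at $e_1\otimes e_1\otimes e_1$.

When the first choice is always correct, the whole algorithm is finite, as shown in Appendix B.

**Proposition 2 (Finite termination).** *Suppose that $M$ has constant principal curvatures. For every $y$, ties can be broken so that CGM stops after selecting at most $\beta(M)$ atoms. For almost every $y$, it suffices to break ties by largest correlation with $y$.*

In the other direction, a single edge of $C$ that is not normal to $M$ prevents termination. See Appendix C for the proof.

**Proposition 3 (Non-termination).** *Suppose that $h(\lambda)>0$ and that $\langle\lambda,\cdot\rangle$ has exactly two maximizers $a,b$ on $M$, both nondegenerate. If $P_ab\ne0$, there is a nonempty open set of $y$ for which CGM never stops, however ties are broken.*

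Appendix D finds such an edge on every curve other than a circle.

**Proposition 4 (One-dimensional parameters).** *Let $n=1$. If $M$ is a circle, then for every $y$, CGM with suitable tie-breaking stops after selecting at most two atoms. Otherwise, there is a nonempty open set of $y$ for which it never stops.*

So the exact termination described in [1, Section 7] cannot be expected for all data, even for sinusoids.

## 6. Related Work

CGM for Program (1) converges at rate $O(1/l)$ [1, 2]. Under nondegeneracy assumptions on the dual solution, linear rates for fully-corrective and exchange methods were obtained in [4, 5, 6], and accelerated variants are studied in [7]. The sliding method of [3] terminates finitely under such assumptions by also optimizing the positions of the atoms. These results concern a fixed instance. Ours concern all data for a fixed dictionary, with the algorithm unchanged.

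For finite dictionaries, correctness of the greedy choice on a given support is governed by Tropp's exact recovery condition [8]. The closest work for continuous dictionaries is by Elvira, Gribonval, Soussen and Herzet [9]. They use a first-order condition to show that orthogonal matching pursuit errs on two Gaussian pulses. They then prove exact recovery for certain nondifferentiable kernels, whose atoms span an infinite-dimensional space. The same first-order obstruction is the starting point of Proposition 3. The failure of Eckart–Young deflation for tensors is also known [10]. We are not aware of an earlier characterization of the smooth dictionaries on which the greedy choice succeeds.

Burger et al. [11] and Bungert, Burger, Chambolle and Novaga [12] study one-homogeneous functionals whose subgradients of minimal norm are nonlinear eigenvectors. They show that the gradient flow then agrees with variational regularization. Lemma A.1 derives their condition from (b), and formula (6) below is a finite version of their spectral decomposition. Conversely, when $M=-M$, their condition for $h$ implies (b) by [12, Theorem 4.5]. Proposition 1 therefore classifies their functionals among the support functions of our symmetric dictionaries.

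The convex geometry of isoparametric submanifolds, polar orbits and submetries is developed in [14, 19, 20], where the foliation or group action is given in advance. Two classical ideas enter our proof. One is that null directions of a distance function integrate to round spheres [22]. The other is to locate focal points by following a normal line through a foliation, as in the theory of transnormal functions [21]. The bound (4) is Kuiper's bound for tight immersions [22].

## 7. Geometric Insights

Let $F(\lambda)$ be the set of maximizers of $\langle\lambda,\cdot\rangle$ on $C$. Let $R_\tau y$ be $y$ minus its projection onto $\tau C$, so that $\lambda_d=R_1y$. The map $R_\tau$ is $1$-Lipschitz, and

$$\lambda=R_\tau y\iff y-\lambda\in\tau F(\lambda).\tag{5}$$

A *flag* is a sequence of distinct nonzero points $c_0,\dots,c_k$ with $c_i\in F(c_j)$ whenever $i\le j$. For matrices, $c_i$ is the average of the first $i+1$ singular pairs. In any flag, $\langle c_i,c_j\rangle=\|c_j\|^2$ for $i\le j$. Hence the vectors $c_i-c_{i+1}$ and $c_k$ are pairwise orthogonal, and the flag is linearly independent.

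Let $y=\sum_i\tau_ic_i$ with $\tau_i\ge0$, and put $s_i=\tau_0+\dots+\tau_i$ and $s_{-1}=0$. By (5),

$$R_\tau y=(s_i-\tau)c_i+\sum_{j>i}\tau_jc_j\qquad(s_{i-1}\le\tau\le s_i),\tag{6}$$

and $R_\tau y=0$ for $\tau\ge s_k$. We will use three facts about flags.

* **Uniqueness.** By (6), $y$ determines the positive coefficients $\tau_i$ and the corresponding $c_i$.
* **Stability.** Suppose that a flag varies differentiably and the $\tau_i>0$ are fixed. Then $dy=0$ implies $dc_i=0$ for all $i$, because $c_i=(R_{s_{i-1}}y-R_{s_i}y)/\tau_i$.
* **Orthogonality.** In such a variation, $\langle dc_i,c_j\rangle=0$ for all $i,j$. For $i\le j$, this holds because $c_i$ maximizes $\langle c_j,\cdot\rangle$ on $C$. Differentiating $\langle c_i,c_j\rangle=\|c_j\|^2$ gives the other cases. In particular, the Gram matrix is locally constant.

The proof that (b) implies (c) has three stages. First, the normal cones of $C$ are invariant under parallel transport. Second, this invariance passes to smaller faces of the feasible cone of Program (2), which produces compact manifolds of flags whose cones tile the cone generated by $M$. Third, by stability, focal points of $M$ can lie only on the walls of this tiling. The walls are rigid, so the focal distances are constant.

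Some regularity is necessary. Let $M\subset S^2$ be the "tennis ball" curve at distance $\pi/4$ from half of a great circle [23]. It consists of four semicircles and is $C^{1,1}$. Each side of $M$ is the $\pi/4$-neighborhood of a half great circle. Every $y$ lies in the cone of a flag $(a,\gamma/\sqrt2)$, with $a\in M$ and $\gamma$ on one of these two arcs. So (b) holds by (6), although $M$ is not a circle.

## 8. Future Directions

For $n\ge2$, we have not proved that finite termination for all data implies constant principal curvatures. Proposition 3 treats edges of $C$, and a full converse would also need to treat faces that contain a continuum of atoms.

We also do not know whether analyticity can be weakened to $C^\infty$ in Proposition 1. Parameter spaces with boundary and non-quadratic losses are not covered.

## Appendix A. Proof of Proposition 1

Complementary slackness gives (a) ⇒ (b). We prove (c) ⇒ (a) in A.1 and (b) ⇒ (c) in A.2–A.6.

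We use the following standard facts [24].

* An analytic map from a connected manifold that sends a nonempty open set into a closed analytic submanifold sends the whole manifold there. We call this the *identity principle*.
* An analytic function on a compact manifold has finitely many critical values.
* Subanalytic sets and maps are analytic on dense open subsets, and subanalytic relations admit subanalytic selections.

### A.1. Constant principal curvatures imply (a)

Let $a$ be a greedy atom of $y$. It is the only greedy atom of $y+\varepsilon a$. A regular vector shares a section with its greedy atom, since that atom is a critical point. Approximating $y+\varepsilon a$ by regular vectors and using compactness of $\widetilde M$, we find a section $W$ containing both $y$ and $a$.

The projection of $C$ onto $W$ is the polytope $\Pi=\operatorname{conv}((M\cap W)\cup\{0\})\subset C$. Hence $y_p$ is the projection of $y$ onto $\Pi$. It is nonzero because $h(y)>0$.

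Since $a$ maximizes $\langle y,\cdot\rangle$ on its orbit, $a$ and $y$ lie in a common closed Weyl chamber. Write $u^+$ for the representative of $u\in W$ in that chamber, and recall that $\langle u^+,u'\rangle\ge\langle u,u'\rangle$ for every $u'$ in the chamber. Then $y_p^+\in\Pi$ is at least as close to $y$ as $y_p$ is, so $y_p^+=y_p$.

Let $\eta$ expose the smallest face $G$ of $\Pi$ containing $y_p$. We have
$$\langle\eta^+,y_p\rangle\ge\langle\eta,y_p\rangle=h(\eta)=h(\eta^+).$$
So the face exposed by $\eta^+$ contains $G$. Being congruent to $G$, it equals $G$.

This face has a nonzero vertex, and $a$ maximizes $\langle\eta^+,\cdot\rangle$ on the orbit, so $a\in G$. As $y_p$ lies in the relative interior of $G$, it is a convex combination of the vertices of $G$ with positive weight on $a$. This proves (a).

### A.2. The normal cones are parallel

Assume (b) from now on. Activity is a closed condition on the pair $(y,a)$. Approximating $y+\varepsilon a$ by points of the dense set, we see that every greedy atom of every $y$ is active. By scaling,

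$$F(y)\subset F(R_\tau y)\qquad\text{for all } y \text{ and all }\tau>0.\tag{7}$$

The case $h(y)=0$ is included, since then $R_\tau y=y$.

**Lemma A.1.** *Let $c$ be the point of least norm in $F(\lambda)$. There is $\varepsilon>0$ such that $F(\lambda+\tau c)=F(\lambda)$ for all $\tau>-\varepsilon$. Moreover, $F(\lambda)\subset F(c)$.*

*Proof.* For $\sigma<\tau$, let $\eta=R_{\tau-\sigma}R_\sigma\lambda$. By (5) and (7), $\lambda-\eta\in\tau F(\eta)$, so $\eta=R_\tau\lambda$. Therefore the faces $F(R_\tau\lambda)$ increase with $\tau$.

Nested faces of equal dimension coincide, so these faces are constant on an interval $(0,\varepsilon)$. By continuity and (7), they equal $F(\lambda)$ there. For such $\tau$, the point $z=(\lambda-R_\tau\lambda)/\tau$ lies in $F(\lambda)$, and $\langle z,\cdot\rangle$ is constant on $F(\lambda)$. Hence $z=c$ and $F(\lambda-\tau c)=F(\lambda)$.

For $\tau>0$, (5) gives $R_\tau(\lambda+\tau c)=\lambda$, so $F(\lambda+\tau c)\subset F(\lambda)$. Equality holds because $\langle\lambda+\tau c,\cdot\rangle$ is constant on $F(\lambda)$. Letting $\tau\to\infty$ gives the last claim. ∎

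The vectors $\lambda$ with $a\in F(\lambda)$ are those of the form $\xi+\alpha a$ with $\xi\in\nu_a$ and $\alpha\ge\kappa(a,\xi)$, where

$$\kappa(a,\xi)=\max\Big\{0,\ \sup_{b\in M\setminus\{a\}}\frac{2\langle\xi,b-a\rangle}{\|b-a\|^2}\Big\}.\tag{8}$$

The function $\kappa$ is finite and locally Lipschitz. Indeed, if $b$ is written in polar coordinates about $a$ in a chart, Taylor's formula shows that the quotient extends smoothly to radius zero.

**Lemma A.2.** *If $\xi(s)\in\nu_{a(s)}$ is parallel, then $\kappa(s)=\kappa(a(s),\xi(s))$ is constant.*

*Proof.* It suffices to show that $\kappa'=0$ wherever the derivative exists. This is clear where $\kappa=0$.

Suppose that $\kappa(s_0)>0$ and put $\lambda=\xi+\kappa a$. The least-norm point of $F(\lambda(s_0))$ is a convex combination $c=\sum_j\omega_jb_j$ of atoms in that face. By Lemma A.1, $a\in F(c)$, so $c\perp T_a$. Also $c\ne a$, since otherwise Lemma A.1 would allow $\kappa$ to be lowered. Thus $\langle a,c\rangle<1$.

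Each function $\langle\lambda(s),b_j\rangle-\kappa(s)$ is nonpositive and vanishes at $s_0$. Averaging the derivatives at $s_0$ gives
$$\langle\xi'+\kappa a',c\rangle+\kappa'(\langle a,c\rangle-1)=0.$$
The first term vanishes because $\xi'+\kappa a'\in T_a$. Hence $\kappa'(s_0)=0$. ∎

### A.3. Passing to a face

Let $N$ be a Euclidean space of dimension $q$. Let $X$ be a compact analytic submanifold of its unit sphere, whose components may have different dimensions, including zero. Put
$$K=\{\lambda\in N:\langle\lambda,a\rangle\le0\ \text{ for all }a\in X\},\qquad K_a=K\cap a^\perp\subset\nu_a.$$
Call $X$ *admissible*, with cone $K$, if:

* $K$ has nonempty interior in $N$;
* each $K_a$ has nonempty interior in $\nu_a$;
* parallel transport along curves in $X$ carries the cones $K_a$ onto one another.

An *axis* is a vector $v$ such that $\langle v,\cdot\rangle$ is locally constant on $X$.

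**Lemma A.3.** *An admissible set is determined by its cone. Suppose that $X$ is admissible with axis $v$, and that $a\in X$ has $\langle v,a\rangle\ne0$. Then $K_a$ is the cone of an admissible set $Y_a\subset\nu_a$ with axis $\pi_av$.*

*Proof.* The velocity of a curve in $K$ passing through $\lambda$ is orthogonal to $X\cap\lambda^\perp$. Applying this to parallel fields gives

$$\lambda\in K_a\cap K_b\ \Longrightarrow\ P_ab\in\ker H_a^\lambda.\tag{9}$$

*Step 1: if $\lambda\in\operatorname{int}K_a$, then $X\cap\lambda^\perp=\{a\}$.*

The pairs $(a,\lambda)$ with $\lambda\in\operatorname{int}K_a$ form a manifold of dimension $q-1$. The map $(a,\lambda)\mapsto\lambda+a$ sends it into the hypersurface of points at distance one from $K$. The map is injective, because $\lambda$ is the projection of $\lambda+a$ onto $K$. By invariance of domain, it is open.

Suppose that $b\ne a$ also lies in $X\cap\lambda^\perp$. Then $b\neq-a$, since $K$ has interior. Every point $a_1$ of the great-circle arc from $a$ to $b$ is an outer normal of $K$ at $\lambda$. For $a_1$ near $a$, the point $\lambda+a_1$ is in the image of our map, so $a_1\in X$. By the identity principle, $X$ contains the whole great circle, contradicting $\operatorname{int}K\ne\emptyset$.

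Consequently, $X$ is the set of unit extreme vectors of the polar cone of $K$, which proves the first assertion. It also follows that $\pi_ab\ne0$ for distinct $a,b\in X$, and that an open half-plane bounded by $\mathbb Ra$ contains at most one point of $X$.

*Step 2: a generic boundary point of $K_a$ determines a partner $b$.*

The set $B=\{(a,\lambda):a\in X,\ \lambda\in\partial K_a\}$ is a subanalytic topological manifold of dimension $q-2$, invariant under parallel transport. Fix a component $X'$ on which $\langle v,\cdot\rangle\neq0$. We work on the dense open part of $B$ over $X'$ where $B$ is analytic and $U=\ker H_a^\lambda$ has locally constant dimension $\mu$.

There, $K_a$ has a unique outer unit normal $w\in\nu_a$ at $\lambda$. It depends analytically on $(a,\lambda)$ and is preserved by parallel transport. For $b\in X\cap\lambda^\perp$ with $b\ne a$, the vector $\pi_ab$ is an outer normal of $K_a$ at $\lambda$, hence a positive multiple of $w$. By (9),
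$$X\cap\lambda^\perp\subset S:=\mathbb Ra\oplus\mathbb Rw\oplus U.$$
By (3) and parallel invariance, the differential of the map $(a,\lambda)\mapsto\lambda$ on $B$ has kernel $U\times\{0\}$. So this map has rank $q-2-\mu$.

If $\mu=0$, then $X\cap\lambda^\perp$ contains a second point $b$. Otherwise $a$ would be a unique nondegenerate maximizer, and $\lambda$ would be interior to $K_a$. By Step 1, $b$ is unique.

If $\mu\ge1$, the fiber through $(a,\lambda)$ gives a $\mu$-dimensional submanifold of $X'$ inside
$$\Sigma=\{z\in S:\|z\|=1,\ \langle v,z\rangle=\langle v,a\rangle\}.$$
Since $\langle v,a\rangle\ne0$, the set $\Sigma$ is a round $\mu$-sphere that spans $S$. By the identity principle, $\Sigma\subset X'$. Let $b$ be the antipode of $a$ in $\Sigma$. The center of $\Sigma$ lies in $\operatorname{span}(a,w)$ because $v\perp U$, and the tangent space of $\Sigma$ at $b$ is $U$.

In both cases, $X\cap\lambda^\perp$ spans $S$ and
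$$b=\cos\theta\,a+\sin\theta\,w,\qquad0<\theta<\pi.$$
Restrict to a dense open set $B^\circ$ on which $b$ is analytic.

Clearly $b\perp T_a$. We claim that $a\perp T_b$. The velocities $\lambda'$ along $B^\circ$ are orthogonal to $S$, and by dimension they fill $S^\perp$. Formula (3) at $b$ then shows that $\ker H_b^\lambda\subset S\cap T_b$.

The space $S\cap T_b$ contains $U$. If it were larger, it would equal $S\cap b^\perp$, giving $\pi_ba=0$ against Step 1. So (9) gives $P_ba\in U$. Since $a\perp U$, we obtain $P_ba=0$.

Thus $(a,b)$ is a critical point of the inner product on $X\times X$, and $\theta$ is locally constant on $B^\circ$. In particular, $b$ moves by parallel transport when $(a,\lambda)$ does.

The same holds with the roles exchanged. The map $(a,\lambda)\mapsto(b,\lambda)$ is an immersion, since $b'=-a'$ on $U\times\{0\}$. It takes values in $B$ by Step 1, and it is open by invariance of domain. So $B$ is analytic near $(b,\lambda)$, and the unique outer unit normal of $K_b$ at $\lambda$ is $(a-\cos\theta\,b)/\sin\theta$. This normal, and with it $a$, is parallel under short parallel transports of $(b,\lambda)$.

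*Step 3: the pairs $(a,b)$ lie on a compact manifold.*

At a critical point $(a,b)$ of the inner product, the kernel of its Hessian is
$$\mathcal N=\{(e,f)\in T_a\times T_b:\ P_af=H_a^be,\ \ P_be=H_b^af\}.$$
Let $Z$ be the set of critical points with $b\ne\pm a$ at which $\mathcal N$ contains all the vectors

$$(e,H_a^be),\quad e\in T_a,\qquad\text{and}\qquad(H_b^af,f),\quad f\in T_b.\tag{10}$$

There are finitely many critical values, so $Z$ is compact and is locally defined by analytic equations.

On $Z$, both $H_a^b$ and $H_b^a$ have range in $T_a\cap T_b$. Therefore $P_bT_a\subset T_a$, so $P_a$ and $P_b$ commute. Also, the symmetric operator $H_b^a$ vanishes on $T_b\cap T_a^\perp$.

Subtracting $(e,H_a^be)$ from an element $(e,f)$ of $\mathcal N$ leaves an element of $\{0\}\times(T_b\cap T_a^\perp)$. Hence the vectors (10) span $\mathcal N$, and
$$d:=\dim\mathcal N=\dim(T_a+T_b)=\operatorname{tr}(P_a+P_b-P_aP_b).$$
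This integer is locally constant on $Z$.

By the implicit function theorem, near each of its points $Z$ lies in a connected analytic manifold of dimension $d$. If $Z$ contains an open piece of that manifold, it contains all of it. So the set $Z^*$ of points near which $Z$ is a $d$-dimensional manifold is open and closed in $Z$. It is therefore a compact analytic manifold, with tangent spaces $\mathcal N$.

By Step 2, the map $\psi(a,\lambda)=(a,b)$ sends $B^\circ$ into the critical set, and the image of its differential contains the vectors (10). Hence $\psi$ has rank $d$ and takes values in $Z^*$. Let $\mathcal P$ be the union of the components of $Z^*$ that meet its image.

The fibers of $\psi$ have dimension $q-2-d$, which equals $\dim(\nu_a\cap\nu_b)$. Consequently, on the image of $\psi$,

$$K_a\cap K_b\ \text{ has nonempty interior in }\ \nu_a\cap\nu_b.\tag{11}$$

Because the vectors (10) are tangent to $\mathcal P$, moving either point along a curve and parallel transporting the other keeps the pair in $\mathcal P$. These moves carry $K_a\cap K_b$ isometrically. They connect any two points of a component, since the vectors (10) span the tangent space. So (11) holds on all of $\mathcal P$.

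*Step 4: construction of $Y_a$.*

For $a\in X'$, put
$$Y_a=\{(b-\cos\theta\,a)/\sin\theta:\ (a,b)\in\mathcal P\},\qquad\cos\theta=\langle a,b\rangle.$$
The projection $\mathcal P\to X'$ is a submersion, and by Step 1 distinct $b$ give distinct points $w\in Y_a$. Thus $Y_a$ is a compact analytic submanifold of the unit sphere of $\nu_a$. Its tangent space at $w$ is $T_b\cap\nu_a$, and its normal space within that sphere is $\nu_a\cap\nu_b$.

The cone of $Y_a$ contains $K_a$. By density of $B^\circ$ and compactness of $\mathcal P$, every boundary point of $K_a$ is orthogonal to some $w\in Y_a$. Since $K_a$ has interior, the two cones coincide. The face cut out by $w$ is $K_a\cap K_b$, which has the required interior by (11).

Now let $w$, and hence $b$, move along a curve with $a$ fixed. The constant vector $a$ is a parallel normal field along $b(s)$. So parallel transport along $b(s)$ in $X$ preserves the cones $K_a\cap K_{b(s)}$. The transported vectors have velocities in $T_b\cap\nu_a$, which makes them parallel for $Y_a$ as well. Thus $Y_a$ is admissible.

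Finally, $\langle v,w\rangle=(\langle v,b\rangle-\cos\theta\langle v,a\rangle)/\sin\theta$ is locally constant, so $\pi_av$ is an axis. ∎

### A.4. Manifolds of flags

Let $\Omega$ be the interior of the convex cone generated by $M$.

**Lemma A.4.** *There are finitely many disjoint compact connected analytic manifolds of flags such that:*

* *every flag in them starts with an atom;*
* *a manifold whose flags have $k+1$ terms has dimension $m-k-1$;*
* *every point of $\Omega$ is a nonnegative combination of the terms of one of these flags.*

*Proof.* Let $K=\{(\lambda,\alpha):\alpha\ge h(\lambda)\}$ be the feasible cone of Program (2). It is the cone of the set $X=\{(a,-1)/\sqrt2:a\in M\}$, to which we add the point $(0,-1)$ if $0\notin\operatorname{conv}M$. By (8) and Lemma A.2, $X$ is admissible, and $v=(0,1)$ is an axis.

Apply Lemma A.3 repeatedly. Starting with $g_0=(a,-1)/\sqrt2$, we obtain a space $N_0$ with an admissible set $X_0$, a cone $K_0$ and an axis $v_0$. Then choose $g_1\in X_0$ with $\langle v_0,g_1\rangle\ne0$, and so on. Each $K_i$ is a face of $K$ that spans $N_i$ and lies in the graph of $h$. The axis $v_i$ is the projection of $v$ onto $N_i$, and $\|v_i\|$ strictly decreases.

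Take $(\lambda,h(\lambda))$ in the relative interior of $K_i$, and let $c_i$ be the least-norm point of $F(\lambda)$. By Lemma A.1, we can move from $(\lambda,h(\lambda))$ in both directions $\pm(c_i,\|c_i\|^2)$ without leaving $K$. So this direction lies in $N_i$. The functional $(c_i,-1)$ is nonpositive on $K$ and vanishes at $(\lambda,h(\lambda))$, so it is orthogonal to $N_i$. Therefore

$$v_i=\frac{(c_i,\|c_i\|^2)}{1+\|c_i\|^2},\qquad(c_i,-1)\perp N_i.\tag{12}$$

For $i\le j$ it follows that $\langle c_i,c_j\rangle=\|c_j\|^2=h(c_j)$. Thus $c_0,\dots,c_k$ is a flag whenever $v_k\ne0$, and $c_0=a$. Call the sequence $(g_0,\dots,g_k)$, and its flag, *complete* if in addition $\dim N_k=1$.

For any admissible set with an axis in a space $N$, the complete sequences with $k+1$ terms form a compact analytic manifold of dimension $\dim N-k-2$. This follows by induction on $k$, starting from the empty sequence in a line. Indeed, parallel transport along $g_0$ preserves the next cone and axis, and hence all later choices. Radial transport in a chart therefore identifies the set of sequences locally with the product of that chart and one fiber.

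The flag determines the sequence analytically, since $g_i$ is parallel to $v_i-v_{i-1}$ (with $v_{-1}=v$) and an admissible set has no antipodal points. With $\dim N=m+1$, the components of the manifolds of complete flags have the first two properties.

Let $0\ne y\in\Omega$. Choose $g_0$ from a greedy atom, so that $(y,h(y))\in K_0$. Given a point of $K_i$ with $v_i\ne0$, subtract the largest multiple of $v_i$ that keeps it in $K_i$. This multiple is finite because $\alpha\ge0$ on $K$. The elements $g\in X_i$ with $\langle v_i,g\rangle<0$ form a compact set, and one of them is orthogonal to the resulting point. Take it as $g_{i+1}$.

Eventually $v_{k+1}=0$, and
$$y=\sum_{i\le k}\tau_ic_i+\eta_0,\qquad\tau_i\ge0,\quad(\eta_0,0)\in K_{k+1}.$$
Every nonzero element of $K_{k+1}$ has the form $(\eta,0)$ with $h(\eta)=0$. It satisfies $\langle\eta,y\rangle<0$ because $y\in\Omega$, and $\eta\perp c_i$ for all $i$ by (12). Taking $\eta=\eta_0$ shows that $\eta_0=0$. It then follows that $K_{k+1}=\{0\}$.

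Finally, $v_{k+1}=0$ means that $g_{k+1}=-v_k/\|v_k\|$. This point is isolated in $X_k$, since $v_k$ is an axis. So $N_k\cap v_k^\perp=N_{k+1}=\{0\}$, and the flag is complete. ∎

### A.5. Crossing a wall

Fix one of these manifolds $\mathcal F$, whose flags have $k+1$ terms. Their Gram matrix is constant. So there are a Euclidean space $E$ with basis $e_0,\dots,e_k$ and linear isometric embeddings $\iota_p:E\to\mathbb R^m$, for $p\in\mathcal F$, such that $\iota_pe_i=c_i(p)$.

By orthogonality, derivatives of $\iota_p$ take values in $(\iota_pE)^\perp$, a space of dimension $\dim\mathcal F$. By stability, $(p,u)\mapsto\iota_pu$ is a local diffeomorphism where all coordinates of $u$ are positive.

Let $V\subset\mathcal F$ be nonempty and open. A *chamber over $V$* is an ordered basis $f=(f_0,\dots,f_k)$ of $E$ such that $p\mapsto\iota_pf$ maps $V$ into one manifold $\mathcal F'$ of complete flags. This map is an immersion between manifolds of equal dimension, so it is open.

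**Lemma A.5.** *Let $f$ be a chamber over $V$. Let $u_0$ lie in the relative interior of a facet of the cone generated by $f$, with $\iota_pu_0\in\Omega$ for all $p\in V$. Then, over a smaller nonempty open set, there is a chamber that contains the $k$ generators of this facet and lies on its other side.*

*Proof.* Let $f_i$ be the generator not on the facet, and let $\zeta\in E$ be the unit normal of the facet pointing toward $f_i$. Shrink $V$ to a small coordinate ball on which $G(p)=\iota_pu_0$ has constant rank $\dim\mathcal F-\mu$ and embedded image.

*Case $\mu\ge1$.* On a fiber of $G$, the $k$ vectors $\iota_pf_j$ with $j\ne i$ are constant, by uniqueness. Their span is orthogonal to the tangent space of the image of $G$, and $\iota_p\zeta$ is orthogonal to both spaces. So $\iota_p\zeta$ stays in the unit sphere of a fixed space of dimension
$$m-k-(m-k-1-\mu)=\mu+1.$$
The fiber immerses into this $\mu$-sphere and hence covers an open piece of it.

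By the identity principle, replacing $\iota_p\zeta$ by any point of the sphere, while fixing the facet, gives a flag in $\mathcal F'$. Taking the point $-\iota_p\zeta$ shows that the mirror image of $f$ is a chamber.

*Case $\mu=0$.* Now $(p,u)\mapsto\iota_pu$ is a local diffeomorphism at each $(p,u_0)$. Fix $p$. By Lemma A.4, for small $\varepsilon>0$ the point $\iota_p(u_0-\varepsilon\zeta)$ lies in the cone of a complete flag. Let $\varphi$ be a limit point of these flags as $\varepsilon\to0$. Its cone contains $G(p)$, so by uniqueness $\varphi$ contains the $k$ vectors $\iota_pf_j$, $j\ne i$.

We have $\varphi\ne\iota_pf$. Otherwise $\iota_p(u_0-\varepsilon\zeta)=\iota_{p'}u'$ for some $(p',u')$ near $(p,u_0)$ with $u'$ in the cone of $f$, contradicting local injectivity.

Moreover, $\varphi$ has more than $k$ terms. Otherwise the cones of nearby $k$-term flags would fill a neighborhood of $G(p)$. But the flag of $\iota_p(u_0+\varepsilon\zeta)$ has $k+1$ terms, so this contradicts uniqueness.

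By subanalytic selection, on a smaller connected open set we can choose $\varphi(p)$ with these properties analytically in $p$. This map is an immersion, because $G(p)$ is a fixed linear combination of its terms. The dimension formula in Lemma A.4 then forces exactly $k+1$ terms.

By orthogonality, these terms are orthogonal to the image of $dG$, which is $(\iota_pE)^\perp$. So $\varphi(p)=\iota_pf'$ for a basis $f'$ of $E$. This basis contains the generators of the facet and has a fixed Gram matrix, so it does not depend on $p$. If it lay on the same side as $f$, the two open cones would overlap, and uniqueness would give $\varphi(p)=\iota_pf$. ∎

### A.6. The principal curvatures are constant

Choose $y_0\in\Omega$ for which $\langle y_0,\cdot\rangle$ has a nondegenerate minimum on $M$, say at $a_0$. Then $H_{a_0}^{y_0}\prec0$. For large $\ell$, the point $y_0+\ell a_0$ has a neighborhood $O\subset\Omega$ in which every $y$ has a unique greedy atom $a=a(y)$, with

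$$0\prec H_a^y\prec\ell I,\qquad y-sa\in\Omega\quad(0\le s\le\ell).\tag{13}$$

On $O$, formula (3) gives $da=(H_a^y)^{-1}P_a\,dy$.

The boundaries of the cones of complete flags sweep out a null set. By Lemma A.4, we may therefore choose $\mathcal F$, a connected open set $V\subset\mathcal F$, and an open set $\Delta$ of vectors with positive coordinates, such that $\iota_pu\in O$ on $V\times\Delta$. There, $a(\iota_pu)=\iota_pe_0$.

Only finitely many Gram matrices occur. Hence only countably many chambers can be reached from $(e_0,\dots,e_k)$ by Lemma A.5. For almost every $u\in\Delta$, the line $u+\mathbb Re_0$ misses all their faces of codimension at least two and lies in none of their facet hyperplanes.

Fix such a $u$ and follow the segment $u-se_0$, $0\le s\le\ell$. Whenever it leaves a chamber, apply Lemma A.5, as (13) permits, and shrink the open set. By uniqueness, the chambers encountered have disjoint interiors. Their solid angles are bounded below, so the process ends after finitely many steps.

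We obtain a nonempty open set $V'\subset V$ and a finite set $\Gamma$ such that $u-se_0$ is interior to a chamber over $V'$ for every $s\in[0,\ell]\setminus\Gamma$. By stability, $p\mapsto\iota_p(u-se_0)$ is an immersion on $V'$ for these $s$.

Let $p\in V'$ and $y=\iota_pu$. Let $s$ be an eigenvalue of $H_a^y$ with eigenvector $e\in T_a$. By (13), $0<s<\ell$. Since $a\in F(c_j)$ for all $j$, we have $T_a\subset(\iota_pE)^\perp$. So some variation of $p$ has $dy=e$. For this variation $da=e/s$, and hence $d(y-sa)=0$. Therefore $s\in\Gamma$.

It follows that the characteristic polynomial of $H_a^y$ is locally constant on $V'$. By analyticity it is constant on $V$. By continuity, this holds for every $u\in\Delta$.

A parallel variation of $(a,y)$ has $dy\in T_a$, so it is tangent to a set on which $u$ is constant. Thus the derivative of the characteristic polynomial of $H_a^\lambda$ in every parallel direction vanishes on an open subset of the normal bundle of $M$. This is an analytic condition and the normal bundle is connected, so it holds everywhere. This proves (c) and completes the proof of Proposition 1. ∎

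## Appendix B. Proof of Proposition 2

Let $W$ be a section containing $y$. If all atoms selected so far lie in $W$, then $\lambda^l\in W$. The projection of $M$ onto $W$ is $\operatorname{conv}(M\cap W)$, so $\langle\lambda^l,\cdot\rangle$ has a maximizer in $M\cap W$. Select it. Every selected atom violates a constraint and is therefore new. Hence at most $|M\cap W|=\beta(M)$ atoms are selected.

Suppose now that $y$ is regular. The edges of an orbit polytope of a reflection group are perpendicular to mirrors. So $\langle y,\cdot\rangle$ has a unique maximizer $b$ on the face of $\operatorname{conv}(M\cap W)$ exposed by $\lambda^l$, and $b$ is a vertex. Any atom allowed by the stated rule projects onto $b$. Both vectors have norm one, so the atom equals $b$. ∎

## Appendix C. Proof of Proposition 3

Let $z=(1-\theta)a+\theta b$ and $y=z+\sigma\lambda$. We take $\theta>0$ small and then $\sigma$ large. By (5), $y_p=z$. Since $F(\lambda)=[a,b]$, the algorithm can stop only after selecting both $a$ and $b$. Until $\theta$ is fixed below, implied constants depend only on $M$ and $\lambda$.

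Every residual has the form $\sigma\lambda+r$ with $\|r\|\le2$. By nondegeneracy, $\langle\sigma\lambda+r,\cdot\rangle$ has one local maximizer $a(r)$ near $a$ and one local maximizer $b(r)$ near $b$. Every global maximizer is one of these. Moreover,

$$\|a(r)-a\|\asymp\|P_ar\|/\sigma,\qquad\langle\sigma\lambda+r,\,a(r)-a\rangle=O(\|r\|^2/\sigma),\tag{14}$$

and likewise at $b$. Define the *deficit* of an atom $g$ by $D(g)=h(\lambda)-\langle\lambda,g\rangle$. It is comparable to $\|g-a\|^2$ near $a$ and to $\|g-b\|^2$ near $b$.

*The first two iterations.* Since $\langle z,a\rangle>\langle z,b\rangle$ and $P_az=\theta P_ab\ne0$, the first atom is $a^1=a(z)$, with $\|a^1-a\|\asymp\theta/\sigma$. For large $\sigma$ we have $z^1=a^1$. The next residual has $r=\theta(b-a)+O(\theta/\sigma)$. So $a^2=b(r)$ and $\|a^2-b\|=O(\theta/\sigma)$.

*Later iterations.* Let $p$ and $q$ be the most recently selected atoms near $a$ and $b$, and put $\delta^2=\max\{D(p),D(q)\}$. We show by induction that:

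* $\delta$ does not increase, so $\delta=O(\theta/\sigma)$;
* each older atom has deficit at least $\delta^2/2$, and at least four times the deficit of the current atom in its cluster.

Let $(1-\theta')p+\theta'q=z-r$ be the projection of $y$ onto the line through $p$ and $q$. Put $e=(1-\theta)(p-a)+\theta(q-b)$. Then
$$r=(\theta-\theta')(q-p)-e,\qquad\langle r,q-p\rangle=\sigma(D(q)-D(p)).$$
If $Q$ denotes the orthogonal projection onto $(q-p)^\perp$, this gives

$$r=-Qe+O(\sigma\delta^2).\tag{15}$$

In particular, $r=O(\delta)$ and $\theta'-\theta=O(\delta)$, so $0<\theta'<1$.

An older atom $g$ near $a$ satisfies
$$\langle\sigma\lambda+r,\,g-p\rangle\le-\tfrac34\sigma D(g)+O\big(\delta\sqrt{D(g)}\big)<0.$$
The same holds near $b$, and $\langle\sigma\lambda+r,p\rangle>0$. So $z-r$ is the fully-corrective iterate.

By (14), the constraint violations at $a(r)$ and $b(r)$ are $\sigma D(p)+O(\delta^2)$ and $\sigma D(q)+O(\delta^2)$. If $\delta>0$, the algorithm therefore replaces a current atom of deficit at least $\delta^2/2$ by one of deficit $O(\delta^2/\sigma^2)$. This completes the induction.

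*The atoms $a$ and $b$ are not both reached.* The vector $b-a$ is not tangent to $M$ at either endpoint. Hence $\|Q(p-a)\|\asymp\|p-a\|$, and likewise at $b$. If $p$ is replaced by $a$ itself, then $P_ar=0$ by (14). Since $p-a$ is tangent up to $O(\delta^2)$, this requires

$$\langle r,p-a\rangle=O(\delta^3).\tag{16}$$

When $p=a^1$, we have $\|p-a\|\asymp\delta$, and (15) gives
$$\langle r,p-a\rangle=-\|Q(p-a)\|^2+O(\theta\delta^2).$$
For small $\theta$ this contradicts (16). Fix such a $\theta$. The successor of $a^1$ is then different from $a$ and has deficit $O(\sigma^{-4})$. Consequently, if $a$ is ever selected, then $\delta=O(\sigma^{-2})$ just before that selection and at all later times.

Suppose that the algorithm stops, and consider the state before its last selection. Then $0<\delta=O(\sigma^{-2})$, and exactly one of $p=a$ and $q=b$ holds. If $q=b$, then (15) gives
$$\langle r,p-a\rangle=-(1-\theta)\|Q(p-a)\|^2+O(\delta^2/\sigma),$$
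which contradicts (16) for large $\sigma$. If $p=a$, the same argument applies at $b$, with $\theta$ in place of $1-\theta$.

*Openness.* The difference between the two local maximum values has gradient $a-b\neq0$ in $\lambda$. So the nearby vectors $\tilde\lambda$ with two maximizers form a hypersurface. All estimates are uniform for $\tilde\lambda$ near $\lambda$ on it and $\tilde\theta$ near $\theta$. For fixed large $\sigma$, the map $(\tilde\lambda,\tilde\theta)\mapsto y$ is continuous. It is injective because $y$ determines $y_p$ and $\lambda_d$. By invariance of domain, its image is open. ∎

## Appendix D. Proof of Proposition 4

For a circle, apply Proposition 2 with $\beta(M)=2$. Suppose that $M$ is not a circle. We write $\dot a,\ddot a,\dddot a$ for derivatives with respect to arc length. With $\kappa$ as in (8), consider
$$B^+=\{(a,\lambda):\lambda=\xi+\kappa(a,\xi)a,\ \xi\in\nu_a,\ \kappa(a,\xi)>0\}.$$
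This is a subanalytic topological manifold of dimension $m-1$, on which $H_a^\lambda=-\langle\lambda,\ddot a\rangle\ge0$.

Suppose that $H_a^\lambda$ vanishes on an open subset of $B^+$. Since $a$ is a maximizer, $\langle\lambda,\dddot a\rangle$ vanishes there too. For fixed $a$, these $\lambda$ fill an open subset of $\{\dot a,\ddot a\}^\perp$. Hence $\dddot a\in\operatorname{span}(\dot a,\ddot a)$ on an interval. By analyticity $M$ is planar, and so it is a circle, contrary to assumption.

On a dense open subset, therefore, $B^+$ is analytic and $H_a^\lambda>0$. By (3), the vectors $\lambda$ locally trace a hypersurface $\Lambda$. There is a second maximizer $b\ne a$, since otherwise $\kappa$ could be lowered.

Along any curve in $\Lambda$, the function $\langle\lambda(s),b-a(s)\rangle$ is nonpositive and vanishes initially. So $b-a$ is normal to $\Lambda$. A line meets the sphere at most twice, so $b$ is unique, and it is analytic on a dense open subset. If $H_b^\lambda=0$ there, then (3) makes $T_b$ normal to $\Lambda$ and hence parallel to $b-a$. This is impossible, since $\langle b,b-a\rangle\ne0$. Thus both maximizers are nondegenerate.

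By Proposition 3, it remains to rule out that all these pairs satisfy $b\perp T_a$ and $a\perp T_b$. Assume that they do. Then $\langle a,b\rangle$ is a critical value of the inner product on $M\times M$. So it is locally constant on $\Lambda$ and bounded above by some $\rho<1$.

Both $T_a$ and $T_b$ are tangent to $\Lambda$. If they were different lines, (3) would make $\lambda\mapsto(a,b)$ a submersion. The inner product would then be constant on an open subset of $M\times M$, and hence everywhere, which is false. Therefore $T_a=T_b$.

By (3), $db=j\,da$ with $j=H_a^\lambda/H_b^\lambda>0$. Applying (3) to the normal field $b$ gives $j=-\langle b,\ddot a\rangle$. Differentiating the common unit tangent gives $\|\ddot a\|=j\|\ddot b\|$. Hence

$$-\langle b,\ddot a\rangle=\|\ddot a\|/\|\ddot b\|.\tag{17}$$

By density and compactness, every point of $B^+$ has a maximizer $b$ that satisfies (17) and $\langle a,b\rangle\le\rho$.

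Choose $a$ maximizing $\|\ddot a\|$, and put $\xi=\ddot a+a\in\nu_a$. This vector is nonzero because $M$ is not a great circle. The inequality $H_a^\lambda\ge0$ gives $\kappa(a,\xi)\ge\|\xi\|^2>0$. The corresponding $b$ satisfies $\langle\xi,b\rangle=\kappa(a,\xi)(1-\langle a,b\rangle)>0$. Consequently,
$$-\langle b,\ddot a\rangle=\langle a,b\rangle-\langle\xi,b\rangle<1\le\|\ddot a\|/\|\ddot b\|.$$
This contradicts (17) and completes the proof. ∎
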